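# Exact Newton Policy Gradient Can Be Arbitrarily Slower than Gauss–Newton for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance Hessian of the linear quadratic regulator (LQR) is the sum of a Gauss–Newton term and a distributional term. We prove that keeping the second term can slow policy optimization by an unbounded factor. For almost every plant with at least seven states and four inputs, we construct an initial gain, together with positive definite weights and covariances of condition number $O(\kappa)$, with the following property. Every monotone Newton method with Euclidean regularization and step sizes at most one needs $\Omega(\kappa^{1/4})$ iterations to come within a factor two of the optimal cost, however its parameters are tuned. Trust-region and cubic-regularization methods with exact subproblem solutions need $\Omega(\kappa^{1/3})$ iterations. Gauss–Newton needs a number of iterations bounded independently of $\kappa$. We also give a symmetric two-input example that Gauss–Newton solves in two steps, while damped Newton needs exponentially many steps in the state dimension.

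## 1. Introduction

Curvature information is added to policy gradient methods mainly to overcome ill-conditioning. The Hessian of the performance function splits into a Gauss–Newton term and a term that records how the policy moves the state distribution (Furmston et al., 2016; Kordabad et al., 2022). The second term is usually discarded because of its cost. It is therefore natural to ask how much would be gained if it were free.

The LQR is a good place to decide this. Here the Gauss–Newton method is the policy iteration of Hewer (1971). It converges globally at a linear rate (Fazel et al., 2018) and locally at a quadratic rate (Bu et al., 2019). Exact Hessians appear in Toivonen and Mäkilä (1987) and Bu et al. (2019), and Talebi and Mesbahi (2024) analyze a Riemannian Newton method locally. Valaei et al. (2025) give the exact Hessian of the discounted stochastic LQR in closed form. They report fast convergence under strongly anisotropic weights, and they state without proof that the resulting Newton method converges globally at second order. Exact policy Hessians also underlie cubic-regularized reinforcement learning (Maniyar et al., 2023). In nonlinear trajectory optimization, however, experiments favor the Gauss–Newton model in early iterations (Abhijeet and Chakravorty, 2026).

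Existing lower bounds do not settle the comparison. Cartis et al. (2018) treat a class of Newton methods close to ours, but their objectives are built for the purpose and are not control problems. Jarre (2013) shows that every polygonal descent path has many segments on Nesterov's variant of the curved valley of Rosenbrock (1960). An argument about all descent paths cannot separate two descent methods.

In this paper, we show that anisotropic weights create a curved valley for almost every sufficiently large multi-input plant. The valley contains straight lines, and Gauss–Newton crosses it quickly. The exact Hessian cannot point along these lines, whatever multiple of the identity is added to make it positive semidefinite.

**Contributions.** i) For every plant with $n\ge7$ states and $m\ge4$ inputs that is controllable from two independent inputs, we construct problems that require $\Omega(\kappa^{1/4})$ iterations of every monotone Newton method with Euclidean regularization and step sizes at most one. The bound is $\Omega(\kappa^{1/3})$ for trust-region type methods. ii) On the same problems, Gauss–Newton converges linearly with constants independent of $\kappa$. iii) We give an explicit LQR on which the full Newton step fails and damped Newton needs $2^{(n-8)/2}$ iterations. This bound also holds for span methods of every derivative order whose steps remain inside the stabilizing set. These are worst-case results: the weights, covariances and initial gain are chosen to suit the plant.

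**Outline.** Section 2 defines the problem and the methods. Section 3 constructs the valley and states the main theorem. Section 4 treats the explicit example, and Section 5 concludes. The appendices contain the proofs for Section 3.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. A gain $K$ is identified with $\theta=\mathrm{vec}(K)$. Its first two rows are $K^{(1)}$, and its remaining rows are $K^{(2)}$. The positive constants $c,C$ may change from line to line and never depend on $\kappa$.

## 2. Preliminaries and Background

Consider the system $s_{t+1}=As_t+Ba_t+w_t$, with $s_t\in\mathbb R^n$ and $a_t\in\mathbb R^m$. The disturbances are i.i.d. with mean zero and covariance $\Sigma_w$, and $\mathbb E[s_0s_0^\top]=\Sigma_0$. The stage cost is $s^\top Qs+a^\top Ra$ with $Q,R\succ0$, and the discount factor is $\gamma\in(0,1)$. Put
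$$W=\Sigma_0+\tfrac{\gamma}{1-\gamma}\Sigma_w .$$
Every $W\succeq0$ is realized by $\Sigma_0=\Sigma_w=(1-\gamma)W$.

For a given $W$, all quantities below depend on $(A,B,\gamma)$ only through $\sqrt\gamma A$ and $\sqrt\gamma B$. *From now on, $A$ and $B$ denote these scaled matrices*, so our results hold for every $\gamma$.

The policy $a=-Ks$ is *stabilizing* if $A_K=A-BK$ has spectral radius below one. In that case
$$P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Sigma_K=W+A_K\Sigma_KA_K^\top,\qquad J(K)=\operatorname{tr}(P_KW).$$
We set $J=\infty$ for other gains, and write $K^\star,P^\star,J^\star$ for the optimal quantities. By Valaei et al. (2025),
$$\nabla J=2(RK-B^\top P_KA_K)\Sigma_K,\qquad \nabla^2J=H+\gamma\Lambda,\qquad H=2\Sigma_K\otimes(R+B^\top P_KB),$$
where $\Lambda$ is the distributional term. The Gauss–Newton step $-H^{-1}\nabla J$ gives
$$K_+=(R+B^\top P_KB)^{-1}B^\top P_KA. \tag{1}$$

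**Lemma 1.** If $K$ is stabilizing, so is $K_+$. Moreover, for every $L\in\mathbb R^{m\times n}$,
$$P_{K_+}\preceq Q+L^\top RL+A_L^\top P_KA_L. \tag{2}$$

*Proof.* Hewer (1971) shows that $K_+$ is stabilizing and $P_{K_+}\preceq P_K$. This gives (2) for $L=K_+$. Completing the square shows that $L=K_+$ minimizes the right side. ∎

The exact Hessian may be indefinite, so Newton's method needs a safeguard. The following class is modeled on that of Cartis et al. (2018).

**Definition 1 (Newton descent).** A sequence of stabilizing gains $K_{k+1}=K_k+d_k$ is a *Newton descent sequence* if $J(K_{k+1})\le J(K_k)$ and, for some $\lambda_k\ge0$ and $\alpha_k\in[0,1]$,
$$(\nabla^2J(K_k)+\lambda_kI)\,d_k=-\alpha_k\nabla J(K_k),\qquad \nabla^2J(K_k)+\lambda_kI\succeq0. \tag{3}$$
It has *trust-region type* with parameter $\nu>0$ if, in addition, $\alpha_k=1$ and $J(K_k)-J(K_{k+1})\ge\nu|\langle\nabla J(K_k),d_k\rangle|$.

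Only accepted steps are counted. The parameters, and the solution of (3) when it is not unique, may be chosen with full knowledge of the problem. The definition covers backtracking along shifted Newton directions. With $\alpha_k=0$, it covers steps along a direction of most negative curvature.

Global solutions of the Euclidean trust-region and cubic subproblems satisfy (3) with $\alpha_k=1$ (Moré and Sorensen, 1983; Nesterov and Polyak, 2006). Their predicted decrease is at least $\frac12|\langle\nabla J,d_k\rangle|$, so the usual ratio test gives trust-region type.

## 3. Newton versus Gauss–Newton for LQR

**Assumption 1.** We have $n\ge7$ and $m\ge4$. Moreover, $B=[B_1\ B_2]$, where $B_1\in\mathbb R^{n\times2}$ has rank two and $(A,B_1)$ is controllable.

In these dimensions, the assumption fails only on a proper algebraic set of plants.

### 3.1 A Curved Valley in LQR

We will make the last $m-2$ inputs expensive and concentrate the noise on a subspace. A gain has low cost only if the dominant noise hardly activates the expensive inputs. The gains for which it never does form the floor of the valley.

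**Lemma 2.** Under Assumption 1, there is $E\in\mathbb R^{2\times n}$ such that $EB_1=I$, the matrix $A_\circ=(I-B_1E)A$ is nilpotent, and $\sigma_1(E)\ge2\sigma_2(E)$.

*Proof.* See Appendix A. ∎

Define $K_\circ$ by $K_\circ^{(1)}=EA$ and $K_\circ^{(2)}=0$, so that $A_{K_\circ}=A_\circ$. Let $N\in\mathbb R^{n\times2}$ be an orthonormal basis of the row space of $E$, and put $D=N^\top B_1$. Then
$$E=D^{-1}N^\top,\qquad N^\top A_\circ=0,\qquad \sigma_1(D)\ge2\sigma_2(D).$$

Since $n\ge7$, there is $h\ne0$ orthogonal to the six columns of $N$, $B_1$ and $A_\circ N$. The vector $b=A_\circ^\top h$ satisfies $N^\top b=0$. It is not a multiple of $h$, because $(A_\circ,B_1)$ is controllable. Scale $h$ so that $\|b\|=1$.

Let $\Pi$ be the orthogonal projector onto $\mathcal N=\{s:h^\top s=0,\ N^\top s=0\}$. Then $e=\Pi b/\|\Pi b\|^2$ lies in $\mathcal N$ and satisfies $b^\top e=1$.

Let $p=(x,V)$, where $x\in\mathbb R^2$, $V=\binom UY\in\mathbb R^{m\times2}$ and $U\in\mathbb R^{2\times2}$. Define
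$$T_x=N^\top+Dxh^\top,\qquad \Psi(p)=K_\circ+\binom x0b^\top+VT_x. \tag{4}$$
The choice of $h$ gives
$$T_xN=I,\qquad T_x\Pi=0,\qquad T_xB_1=D,\qquad T_xA_\circ=Dxb^\top. \tag{5}$$
Every gain has a unique representation
$$K=\Psi(p)+z,\qquad z\in\mathcal Z=\{z\in\mathbb R^{m\times n}:z^{(1)}e=0,\ zN=0\},$$
with $x=(K-K_\circ)^{(1)}e$ and $V=(K-K_\circ)N$. We use $(p,z)$ as global coordinates. When $z=0$, (5) yields
$$T_xA_K=FT_x,\qquad K^{(2)}A_K^t=YF^tT_x,\qquad F:=-DU-T_xB_2Y. \tag{6}$$

For $x$ near zero, let $\phi(x)=\sum_{t\ge0}\|h^\top(A_\circ-B_1xb^\top)^t\Pi\|^2$. Since $\phi(0)\ge\|\Pi b\|^2>0$, we may put $\omega=1/\phi(0)$. For a small $\eta>0$ and a large $\kappa$, choose
$$Q=\omega E^\top E+\eta^3I,\qquad R=\operatorname{diag}(\eta^3I_2,\ \kappa I_{m-2}),\qquad W=I+\kappa\Pi. \tag{7}$$

Finally, let $x_\circ$ be a unit right singular vector of $D$ for $\sigma_2(D)$. Let $Y_\circ\in\mathbb R^{(m-2)\times2}$ have orthonormal columns, which is possible because $m\ge4$. The reference gain is $\bar K=\Psi(\bar p)$, where
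$$\bar x=\eta x_\circ,\qquad \bar Y=\eta Y_\circ,\qquad \bar U=-D^{-1}T_{\bar x}B_2\bar Y.$$
Thus $F=0$ at $\bar p$. The gain $\bar K=K_\circ+O(\eta)$ is stabilizing for small $\eta$ and does not depend on $\kappa$.

### 3.2 Iteration Bounds

**Theorem 1 (Separation).** Under Assumption 1, there are $\eta,\varrho,c,C,\kappa_0>0$ and $q\in(0,1)$ with the following property. Let $\kappa\ge\kappa_0$, use the data (7), and let
$$\|K_0-\bar K\|\le\varrho,\qquad J(K_0)\le J(\bar K).$$

1. Every Newton descent sequence from $K_0$ satisfies $J(K_k)\ge2J^\star$ for all $k\le c\,\kappa^{1/4}$.
2. If the sequence has trust-region type, the same holds for all $k\le c_\nu\kappa^{1/3}$, where $c_\nu>0$ depends only on $\nu$ and the plant.
3. The Gauss–Newton iterates from $K_0$ satisfy $J(K_k)\le(1+Cq^k)J^\star$ for all $k\ge1$.

*Proof.* See Appendix B. ∎

For each $\kappa$, the admissible initial gains have nonempty interior, since $\bar K$ is not optimal and hence not stationary. The lower bounds do not rely on an exact symmetry or on unfavorable tie-breaking.

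**Remark 1.** The exponents $1/4$ and $1/3$ come from the scaling of a curved valley of width $\kappa^{-1/2}$. The difficulty is that this valley is not curved in every direction. The map $\Psi$ is affine in $x$ and in $V$ separately, so two straight segments in the floor join $\bar K$ to $K_\circ$.

In the proof, the distance from the floor enters the exact Hessian as a Lagrange multiplier. A long Newton step would essentially project the gradient onto the cone of straight directions, with a multiplier that makes the Lagrangian convex. Such a multiplier would certify that the semidefinite relaxation of this projection (Shor, 1987) is exact. Lemma 4 shows that none exists at $\bar K$.

## 4. Analytical Example

The following example covers more algorithms, at the price of a symmetric initial gain. We use a span condition of the kind introduced for tensor methods by Nesterov (2021).

**Definition 2 (Span method).** A *span method* chooses $K_{k+1}-K_k$ in the smallest subspace that contains $\nabla J(K_j)$ and is closed under the maps $(v_1,\dots,v_i)\mapsto\nabla^{i+1}J(K_j)[v_1,\dots,v_i]$, for all $j\le k$ and $i\ge1$.

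Examples are gradient descent, heavy ball, BFGS started from a multiple of the identity, Newton–CG, and any step that applies a matrix function of the Hessian to the gradient.

Let $n\ge8$, $m=2$, $l=n-2$ and $\beta=2^{n-3}$. Define $(A,B)$ by
$$s^1_+=a^2,\qquad s^{i+1}_+=2s^i\ \ (1\le i<l),\qquad s^{n-1}_+=s^l,\qquad s^n_+=a^1,$$
where superscripts index components. Take $Q=I$, $R=I$ and $W=\operatorname{diag}(2,1,\dots,1,2,0,2)$. Only the delay state $s^{n-1}$ is noise-free. Let $K(x,y,w)$ be the gain
$$a^1=-xs^l,\qquad a^2=-ws^{n-1}-ys^n .$$

**Theorem 2 (Exponential separation).** Start this problem at $K_0=K(1,1,1)$.

1. Gauss–Newton reaches $K^\star$ in two steps, and both segments consist of stabilizing gains.
2. We have $J(K_k)\ge1.44\,J^\star$ for all $k\le2^{(n-8)/2}$ for:
   - (a) every span method whose segments $[K_k,K_{k+1}]$ consist of stabilizing gains;
   - (b) every stabilizing sequence with steps $-\alpha_k(\nabla^2J)^{-1}\nabla J$ and $|\alpha_k|\le1$.
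3. The full Newton step from $K_0$ is either undefined or not stabilizing.

Part 2 does not require the cost to decrease.

*Proof.* Put $z=w-xy$. Under $K(x,y,w)$, a unit value of $s^l$ produces $a^2=-z$ and returns to $s^l$ as $-\beta z$. The gain is therefore stabilizing exactly when $\beta|z|<1$.

The closed loop cyclically shifts the index groups $\{1\},\dots,\{l\},\{n-1,n\}$. Hence $P=P_K$ and $\Sigma_K\succ0$ are block diagonal. It follows that $\nabla J$ has the same sparsity pattern as $K(x,y,w)$.

With $\Theta=1+P_{11}$, the Lyapunov equation gives
$$P_{ii}=1+4P_{i+1,i+1}\ \ (i<l),\qquad P_{ll}=2+2x^2+z^2\Theta,$$
$$P_{nn}=1+y^2\Theta,\qquad P_{n,n-1}=wy\Theta .$$
Define $\tau$ by $2\tau=1+\beta^{-2}+\sum_{i=1}^l4^{1-i}$, so that $1\le\tau\le5/4$. Solving gives $\Theta=2\beta^2(\tau+x^2)/(1-\beta^2z^2)$. For $i\le l$, it also gives $P_{ii}=4^{1-i}\Theta-c_i$, with constants $c_i>0$ and $c_1=1$. Consequently, for a constant $\bar c\ge0$,
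$$J+\bar c=\frac{4\beta^2(\tau+x^2)(\tau+y^2)}{1-\beta^2(w-xy)^2}. \tag{8}$$

*Part 1.* The update (1) maps $K(x,y,w)$ to $K\big(\Theta wy/(2+\Theta y^2),0,0\big)$. The second iterate is the fixed point $0$, so $K^\star=0$. On the first segment, $|z|\le2/(2+\Theta(K_0))<1/\beta$. On the second, $z=0$.

*Part 2.* Expression (8) is symmetric in $x$ and $y$. Thus $\nabla J$ maps the stabilizing part of the plane $\mathcal V=\{K(x,x,w)\}$ into $\mathcal V$. Differentiating along $\mathcal V$ shows that $\mathcal V$ is closed under all the maps in Definition 2. All sequences in part 2 therefore stay in $\mathcal V$, where the stabilizing set is the strip $|w-x^2|<1/\beta$.

Write $(\dot x,\dot w)$ for a step. In case (a), the value of $z$ at the midpoint exceeds the average of its endpoint values by $\dot x^2/4$. Hence $\dot x^2\le8/\beta$.

In case (b), write (8) on $\mathcal V$ as $\psi(x)\varphi(z)$, where $\psi=4\beta^2(\tau+x^2)^2$ and $\varphi=(1-\beta^2z^2)^{-1}$. With $\dot z=\dot w-2x\dot x$, the $w$-component of the Newton equation is
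$$\psi\varphi''\dot z+\psi'\varphi'\dot x=-\alpha_k\psi\varphi'. \tag{9}$$
Since $|\varphi'/\varphi''|\le1/\beta$ and $|\psi'/\psi|\le2$, we get $|\dot z|\le(1+2|\dot x|)/\beta$. The next value of $z$ is $z+\dot z-\dot x^2$, so $\dot x^2\le(3+2|\dot x|)/\beta$. As $\beta\ge32$, this implies $\dot x^2\le5/\beta$.

In both cases, $x\ge1/2$ for $k\le\sqrt{\beta/32}=2^{(n-8)/2}$. By (8),
$$J+\bar c\ge\big(1+\tfrac1{4\tau}\big)^2(J^\star+\bar c)\ge1.44\,(J^\star+\bar c).$$

*Part 3.* At $K_0$ we have $z=0$, so (9) gives $\dot z=0$. The remaining Newton equation on $\mathcal V$ gives $\dot x=-\psi'(1)/\psi''(1)=-(\tau+1)/(\tau+3)$. The new gain has $|z|=\dot x^2\ge1/4>1/\beta$. ∎

The symmetry in (8) exchanges an earlier action with a later one. Every derivative of $J$ respects it. The Gauss–Newton matrix does not, and it corrects the later action first.

## 5. Conclusions

The Gauss–Newton matrix of the LQR is more than an inexpensive substitute for the Hessian. On almost every plant with at least seven states and four inputs, there are ill-conditioned problems on which Gauss–Newton is unaffected by the conditioning and every Newton descent sequence is slow.

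We have not proved matching upper bounds. Single-input plants are not covered, and Theorem 1 does not apply to nonmonotone or curvilinear searches, or to regularization by $\lambda H$ in place of $\lambda I$. These are natural candidates for using the distributional term safely.

## Appendix A. Proof of Lemma 2

We use the regular form familiar from sliding-mode design. Choose orthonormal coordinates in which $B_1=\binom{\bar B}0$, with $\bar B$ invertible. Write the last $n-2$ rows of $A$ as $[\tilde B\ \ \tilde A]$. A left eigenvector of $\tilde A$ that annihilates $\tilde B$ would extend by zeros to one of $A$ that annihilates $B_1$. Hence $(\tilde A,\tilde B)$ is controllable.

Choose $L_0$ such that $M=\tilde A-\tilde BL_0$ is nilpotent. Take $y\ne0$ with $y^\top M=0$, and $0\neq v\in\mathbb R^2$ with $y^\top\tilde Bv=0$. Put $L=L_0+tvy^\top$. The matrix $\tilde A-\tilde BL$ maps into $y^\perp$ and agrees with $M$ there, so it is nilpotent for every $t$.

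Let $E=\bar B^{-1}[I\ \ L]$. Then $EB_1=I$ and $A_\circ=\binom{-L}{I}[\tilde B\ \ \tilde A]$. The reversed product is $\tilde A-\tilde BL$, so $A_\circ$ is nilpotent. The dependence of $E$ on $t$ has rank one. Thus $\sigma_1(E)\to\infty$ as $t\to\infty$, while $\sigma_2(E)$ stays bounded. ∎

## Appendix B. Proof of Theorem 1

The proof uses three lemmas. They identify the floor of the valley, exclude straight Newton directions, and bound the length of a step.

For the data (7), we have $P_K=\kappa P_K^{\rm e}+P_K^{\rm c}$. Here $P^{\rm e}_K$ and $P^{\rm c}_K$ solve the Lyapunov equation with source terms $K^{(2)\top}K^{(2)}$ and $Q+\eta^3K^{(1)\top}K^{(1)}$, respectively. With $\epsilon=1/\kappa$,
$$f:=\epsilon^2J=f_0+\epsilon f_1+\epsilon^2f_2,$$
$$f_0=\sum_{t\ge0}\|K^{(2)}A_K^t\Pi\|^2,\qquad f_1=\operatorname{tr}(P^{\rm c}_K\Pi)+\operatorname{tr}P^{\rm e}_K,\qquad f_2=\operatorname{tr}P^{\rm c}_K .$$
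The $f_i$ are nonnegative, analytic on the stabilizing set, and independent of $\epsilon$. Definition 1 is unchanged when $J$ is replaced by $f$.

If $K^{(2)}e=0$, then $A_Ke=A_\circ e-B_1x$. By (5) and a dimension count,
$$T_xA_Ke=0,\qquad h^\top A_Ke=1,\qquad \ker T_x=\mathcal N\oplus\operatorname{span}(A_Ke). \tag{B.1}$$
Also, $\mathbb R^n=\ker T_x\oplus\operatorname{range}N$ for every $x$.

**Lemma 3 (The floor).**

(a) Let $K$ be any gain with $\operatorname{rank}Y=2$ and $K^{(2)}A_K^t\Pi=0$ for all $t\ge0$. Then $z=0$.

(b) Near $\bar K$, we have $f_0(p,0)=0$ and $\partial_z^2f_0\succeq cI$. In particular, $c\|z\|^2\le f_0\le C\|z\|^2$ there.

*Proof.* (a) The subspace $\mathcal R=\sum_tA_K^t\mathcal N$ is $A_K$-invariant and lies in $\ker K^{(2)}$. Since $K^{(2)}N=Y$, its dimension is at most $n-2$. By (B.1), $\mathcal R=\ker T_x$. For $s\in\ker T_x$, we obtain $z^{(2)}s=K^{(2)}s=0$, and then $0=T_xA_Ks=-Dz^{(1)}s$. Together with $zN=0$, this gives $z=0$.

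(b) The first claim follows from (5) and (6). Suppose that the second derivative of $f_0$ at $\bar K$ vanishes along some $z\in\mathcal Z$. Then each $K^{(2)}A_K^t\Pi$ has zero derivative along $z$. Put $\bar A=A_{\bar K}$. Since $\bar K^{(2)}\bar A=0$, this says
$$z^{(2)}\Pi=0,\qquad z^{(2)}\bar A^t\Pi=\bar YT_{\bar x}Bz\bar A^{t-1}\Pi\quad(t\ge1).$$
The first equation gives $ze=0$. The case $t=1$ then gives $z^{(2)}\bar Ae=0$, so $z^{(2)}=0$ by (B.1). The cases $t=1,2$ now read $\bar YDz^{(1)}\bar A^{t-1}\Pi=0$. As $\bar YD$ is injective, (B.1) gives $z^{(1)}=0$. Thus $\partial_z^2f_0\succ0$ at $\bar K$, and hence nearby. ∎

Put $u=f_1\circ\Psi$. When $z=0$, the subspace $\ker T_x$ is invariant. On it, $A_K=A_\circ-B_1xb^\top$ and $Es=-x\,h^\top s$. Together with (6), this gives
$$u(p)=\omega\phi(x)\|x\|^2+\sum_{t\ge0}\|YF^tT_x\|^2+\eta^3\chi(p), \tag{B.2}$$
where $\chi$ is analytic near $0$ and independent of $\eta$.

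We now let $v=(x,V)$, with $V=\binom UY$, denote a direction in $p$-space. At $\bar p$ we have $F=0$, so the terms $t\ge1$ of (B.2) have zero gradient and the terms $t\ge2$ have zero Hessian. Moreover, $F'[v]=-DU+O(\|x\|+\|Y\|)$ and $T_{\bar x}T_{\bar x}^\top=I+O(\eta^2)$. As $\eta\to0$, uniformly in $v$,
$$\begin{aligned}
u(\bar p)&=3\eta^2+O(\eta^3),\\
u'(\bar p)[v]&=2\eta\big(x_\circ^\top x+\langle Y_\circ,Y\rangle\big)+O(\eta^2\|x\|+\eta^3\|v\|),\\
u''(\bar p)[v,v]&=2(1+O(\eta))\big(\|x\|^2+\|Y\|^2+\eta^2\|DU\|^2\big),\\
\|\Psi'(\bar p)v\|^2&=(1+O(\eta))\|v\|^2 .
\end{aligned} \tag{B.3}$$

Put $c_0=1+2\|e\|/\sqrt\omega$, and define the closed cone
$$\mathcal C=\{v:\ YDx=0,\ \text{and either }UDx=0\text{ or }\|x\|\le c_0\|Y\|\}.$$
It does not depend on $\eta$. The second alternative accounts for long steps that land on another branch of the zero set of $f_0$.

**Lemma 4 (No straight Newton direction).** For all sufficiently small $\eta$, the following holds. Let $\sigma\in[0,1]$ and $\zeta\in\mathbb R^m$, and suppose that the symmetric form
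$$M[v,v]=\sigma u''(\bar p)[v,v]+(1-\sigma)\|\Psi'(\bar p)v\|^2+2\zeta^\top VDx \tag{B.4}$$
is positive semidefinite. Then no nonzero $v\in\mathcal C$ satisfies $M[v,\cdot]=\beta u'(\bar p)$ with $\beta\in\mathbb R$.

*Proof.* Suppose that counterexamples exist along a sequence $\eta\to0$. Divide $M$ by $1+\sigma$, and use $GU$ as a variable in place of $U$, where
$$G=\left(\frac{2\sigma\eta^2D^\top D+(1-\sigma)I}{1+\sigma}\right)^{1/2},\qquad \|G^{-1}\|=O(1/\eta).$$
This preserves $\mathcal C$ and, after redefining $\zeta$, the form of the last term of (B.4). By (B.3), the first two terms become $(1+O(\eta))\|v\|^2$, and $u'(\bar p)/(2\eta)$ tends to $(x_\circ,0,Y_\circ)$.

Normalize $\|v\|=1$ in the new variables. Semidefiniteness bounds $\zeta$, and the equation then bounds $\eta\beta$. Pass to a convergent subsequence. We obtain a unit vector $v\in\mathcal C$, a vector $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^2\times\mathbb R^{m-2}$ and a new scalar $\beta$ such that, with $y=Dx$,
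$$x+D^\top V^\top\zeta=\beta x_\circ,\qquad U=-\zeta_1y^\top,\qquad Y=\beta Y_\circ-\zeta_2y^\top. \tag{B.5}$$
The limit form $\|v\|^2+2\zeta^\top VDx$ is semidefinite. Minimizing it over $V$ shows that $\|\zeta\|\sigma_1(D)\le1$. Rescale $D$ and $\zeta$ reciprocally, so that $\sigma_1(D)=1$, $\sigma_2(D)\le\frac12$ and $\|\zeta\|\le1$.

If $x=0$, then $U=0$ and $Y=\beta Y_\circ$ with $\beta\ne0$. The first equation of (B.5) gives $1=\zeta_2^\top Y_\circ Dx_\circ\le\frac12$, which is false. Hence $y\ne0$.

From $Yy=0$ we get $\zeta_2=\beta Y_\circ y/\|y\|^2$, and so $\|\zeta_1\|^2\|y\|^2\le\|y\|^2-\beta^2$. Put $\xi=x_\circ^\top x$, and take the inner product of the first equation with $x$:
$$\beta\xi=\|x\|^2-\|\zeta_1\|^2\|y\|^2\ \ge\ \|x\|^2-\|Dx\|^2+\beta^2\ \ge\ \tfrac34\xi^2+\beta^2 .$$
This forces $\beta=0$, and therefore $\zeta_2=0$ and $Y=0$. Since $x\ne0$ and $v\in\mathcal C$, we must have $Uy=0$, so $\zeta_1=0$. Now (B.5) gives $x=0$, a contradiction. ∎

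Fix $\eta$ so small that Lemma 4 holds, $\bar K$ is stabilizing, $u'(\bar p)\ne0$, and
$$2\eta^2<f_1(\bar K)\le4\eta^2,\qquad f_1(K_\circ)=\eta^3\chi(0)\le\eta^2/2. \tag{B.6}$$
Constants may depend on $\eta$ from here on.

**Lemma 5 (Short steps).** There are $\varrho,\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\|K-\bar K\|\le2\varrho$. Let $d$ satisfy (3) at $K$, and suppose that $f(K+d)\le f(K)\le f(\bar K)$. Then
$$\|d\|^4\le C\big(f_0(K)+f_0(K+d)+\epsilon^2\big).$$

*Proof.* Otherwise there is a sequence of such steps with $\epsilon\to0$, $K\to\bar K$ and
$$f_0(K)+f_0(K+d)+\epsilon^2=o(r^4),\qquad r=\|d\|.$$
We suppress the sequence index and pass to subsequences freely. Let $\lambda,\alpha$ be the parameters in (3), written for $f$.

*Step 1: derivative estimates.* Let $(p,z)$ be the coordinates of $K$, and put $\delta=\|z\|+\epsilon$. From $f(K)\le f(\bar K)$,
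$$f_0(K)\le\epsilon\big(f_1(\bar K)-f_1(K)\big)+C\epsilon^2=o(\epsilon).$$
Lemma 3(b) gives $\delta^2=o(\epsilon)$ and $\delta=o(r^2)$. Since $\delta\to0$, we also have $\delta=o(r)$.

The function $f_0$ and its $p$-derivatives vanish to second order at $z=0$. The partial derivatives of $f$ at $K$ therefore satisfy
$$f_z,\ f_{pz}=O(\delta),\qquad f_{zz}\succeq cI,$$
$$f_p=\epsilon\big(u'(\bar p)+o(1)\big),\qquad f_{pp}=\epsilon\big(u''(\bar p)+o(1)\big).$$

Any direction can be written uniquely as $d=\Psi'(p)v+\dot z$, with $v=(x,V)$ and $\dot z\in\mathcal Z$. By (4), the coordinates of $K+td$ are exactly
$$\big(p+tv,\ \ z+t\dot z-t^2VDxh^\top\big). \tag{B.7}$$
Hence, for every direction,
$$\nabla^2f[d,d]=f_{pp}[v,v]+2f_{pz}[v,\dot z]+f_{zz}[\dot z,\dot z]+2\zeta^\top VDx,$$
where $\zeta=O(\delta)$ is defined by $\zeta^\top a=-f_z[ah^\top]$ for $a\in\mathbb R^m$. In particular, $\nabla^2f\succeq-C\delta I$ and $\|\nabla f\|\le C\delta$.

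*Step 2: the step is nearly tangent to the floor.* Testing (3) against $d$ gives $\lambda r\le C\delta(\alpha+r)$. Testing it against $\dot z$ gives $c\|\dot z\|\le C(\delta r+\lambda r+\alpha\delta)$. Thus
$$\|\dot z\|\le C\delta(\alpha+r), \tag{B.8}$$
which is both $o(r)$ and $o(r^2)$. We may therefore assume that $v/r\to\hat v=(\hat x,\hat V)\ne0$.

*Step 3: the limiting Newton equation.* The restriction of $\nabla^2f+\lambda I$ to the directions $\Psi'(p)v'$ is the semidefinite form
$$\tilde M[v',v']=f_{pp}[v',v']+\lambda\|\Psi'(p)v'\|^2+2\zeta^\top V'Dx'.$$
Put $\mu=\epsilon+\lambda$. The first two terms are $O(\mu)\|v'\|^2$, and the last changes sign with $x'$. Hence $\zeta=O(\mu)$. We may assume that $\tilde M/\mu$ converges to a semidefinite form $M$ of type (B.4).

Testing (3) against $\Psi'(p)v'$, with $\|v'\|=1$, gives
$$\tilde M[v,v']+f_{pz}[v',\dot z]+\lambda\langle\dot z,\Psi'(p)v'\rangle=-\alpha f_p[v'].$$
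By (B.8), the second term is $O(\delta^2)(\alpha+r)=o(\epsilon)(\alpha+r)$, and the third is $o(\mu r)$. Dividing by $\mu r$,
$$\frac{\tilde M}{\mu}\Big[\frac vr,\cdot\Big]=-\frac{\alpha\epsilon}{\mu r}\big(u'(\bar p)+o(1)\big)+o(1).$$
The left side is bounded and $u'(\bar p)\ne0$, so the scalar factor is bounded. In the limit, $M[\hat v,\cdot]=\beta u'(\bar p)$ for some $\beta$.

*Step 4: $\hat v\in\mathcal C$.* Assume that $r\to\hat r\in[0,\infty]$, and write $K'=K+d$. By (B.7) and (B.8), the $z$-coordinate of $K'$ is
$$-r^2\big(\hat VD\hat xh^\top+o(1)\big).$$

If $\hat r=0$, then $K'\to\bar K$. Lemma 3(b) and $f_0(K')=o(r^4)$ give $\hat VD\hat x=0$, so $\hat v\in\mathcal C$.

Now let $\hat r>0$. From $f(K')\le f(\bar K)$ and (B.6), we have $f_0(K')\to0$ and $\limsup f_1(K')\le4\eta^2$. If $x_+$ is the $x$-coordinate of $K'$, then
$$f_1(K')\ge\frac{\omega\|EA_{K'}e\|^2}{\|e\|^2},\qquad EA_{K'}e=-x_+-EB_2K'^{(2)}e=-x_++o(1).$$
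Thus $\limsup\|x_+\|\le2\eta\|e\|/\sqrt\omega$, and the $x$-component of $v$ satisfies $\limsup\|x\|\le c_0\eta$. If $\hat r=\infty$, it follows that $\hat x=0$, so $\hat v\in\mathcal C$.

If $0<\hat r<\infty$, then $\hat r\|\hat x\|\le c_0\eta$. The gains $K'$ converge to a gain $K_\infty$ with $z$-coordinate $-\hat r^2\hat VD\hat xh^\top$. Each term of $f_0(K')$ tends to zero, so $K_\infty^{(2)}A_{K_\infty}^t\Pi=0$ for all $t$. By (B.1),
$$0=K_\infty^{(2)}A_{K_\infty}e=-\hat r^2\hat YD\hat x .$$
If $\bar Y+\hat r\hat Y$ has rank two, Lemma 3(a) also gives $\hat UD\hat x=0$. Otherwise $\hat r\|\hat Y\|\ge\sigma_2(\bar Y)=\eta$, so $\|\hat x\|\le c_0\|\hat Y\|$.

In every case $\hat v\in\mathcal C$, which contradicts Lemma 4. ∎

*Proof of Theorem 1.* Shrink $\varrho$ so that the closed ball of radius $3\varrho$ about $\bar K$ is stabilizing, Lemma 3(b) applies on it, and $f_1\ge2\eta^2$ there. For small $\epsilon$, (B.6) gives $\epsilon^2J^\star\le f(K_\circ)\le\epsilon\eta^2$. Hence $J\ge2J^\star$ on this ball. For parts 1 and 2, it suffices to show by induction that the total step length stays at most $\varrho$.

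*Part 1.* Every iterate satisfies $f_0\le f\le f(\bar K)\le C\epsilon$. While $\|K_k-\bar K\|\le2\varrho$, Lemma 5 gives $\|d_k\|\le C\epsilon^{1/4}$, which is at most $\varrho$ for small $\epsilon$. The first $c\,\epsilon^{-1/4}$ steps therefore have total length at most $\varrho$.

*Part 2.* Constants may now depend on $\nu$. Put $\Delta_k=f(K_k)-f(K_{k+1})$. We claim that, while $\|K_k-\bar K\|\le2\varrho$,
$$\|d_k\|^4\le C(\Delta_k+\epsilon^{4/3}). \tag{B.9}$$
Let $\Gamma$ bound the operator norm of $\nabla^2f$ on the ball, uniformly in $\epsilon\le1$. If $\lambda_k\ge\Gamma+1$, then $\|d_k\|\le\|\nabla f\|\le C\sqrt\epsilon$, and (B.9) holds. Otherwise (3) gives
$$\Delta_k\ge\nu\langle d_k,(\nabla^2f+\lambda_kI)d_k\rangle\ge\frac{\nu\|\nabla f\|^2}{2\Gamma+1}.$$
Lemma 3(b) gives $\|\nabla f\|\ge c\|z\|-C\epsilon$, so $f_0(K_k)\le C(\Delta_k+\epsilon^2)$. Monotonicity gives $f_0(K_{k+1})\le f_0(K_k)+C\epsilon\|d_k\|$. Lemma 5 now yields
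$$\|d_k\|^4\le C(\Delta_k+\epsilon\|d_k\|+\epsilon^2),$$
and Young's inequality gives (B.9).

Since $\sum_j\Delta_j\le C\epsilon$, Hölder's inequality gives
$$\Big(\sum_{j<k}\|d_j\|\Big)^4\le Ck^3(\epsilon+k\epsilon^{4/3}).$$
The right side is at most $\varrho^4$ for $k\le c_\nu\epsilon^{-1/3}$.

*Part 3.* Let $(x,V,z)$ be the coordinates of $K_0$, and put $L=\Psi(x,0)$. By (6), $L^{(2)}=0$ and $T_xA_L=0$. The function $K_0\mapsto\operatorname{tr}(A_L^\top P^{\rm e}_{K_0}A_L)$ is smooth and nonnegative, and by (6) it vanishes when $z=0$. It is therefore at most $C\|z\|^2\le C\epsilon$. Lemma 1 gives
$$P_{K_1}\preceq Q+\eta^3L^{(1)\top}L^{(1)}+A_L^\top(\kappa P^{\rm e}_{K_0}+P^{\rm c}_{K_0})A_L\preceq CI .$$

Next, $\eta^3I\preceq Q\preceq P^\star\preceq P_{K_\circ}$, and $P_{K_\circ}$ does not depend on $\kappa$. Hence $P_{K_1}\preceq CP^\star$ and
$$A_{K^\star}^\top P^\star A_{K^\star}\preceq P^\star-Q\preceq qP^\star$$
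for some $q\in(0,1)$ independent of $\kappa$. Lemma 1 with $L=K^\star$ gives
$$P_{K_{k+1}}-P^\star\preceq A_{K^\star}^\top(P_{K_k}-P^\star)A_{K^\star}.$$
By induction, $P_{K_k}-P^\star\preceq Cq^kP^\star$ for $k\ge1$. Taking the trace against $W$ completes the proof. ∎
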